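# The Price of Multiple Descriptions in Empirical Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much rate it costs to split an empirical coordination code into $L$ descriptions, when every decoder must approach the same finite-alphabet target in total variation. If the tolerance is a submodular function of the set of received descriptions, then adding a total of $\log L$ to the cut-set rates suffices for every target, and no smaller constant does. Among strictly decreasing tolerance profiles, only the submodular ones admit a bound that is uniform over targets. For submodular profiles and targets of mutual information at most $I\ge3$, the worst-case cost is $\min\{\log L,\frac12\log(I/\log I)\}$ up to an absolute constant. We also determine, within absolute constants, the two-description region of every finite memoryless source under Hamming distortion.**

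## I. Introduction

A node that receives its instructions over unreliable links has to act on whichever packets reach it. A designer who knew the surviving packets in advance could use a point-to-point code. In this paper, we determine how much rate can be lost by not knowing them, in the model of empirical coordination with multiple descriptions of Mylonakis, Stavrou and Skoglund [1].

The multiple description problem was studied in [2], and its standard inner bounds are due to El Gamal and Cover [3], Zhang and Berger [4], and Venkataramani, Kramer and Goyal [5]. Brolin, Chen and Liu [6] recently showed that the Zhang–Berger bound is not always tight. Exact regions being rare, one line of work bounds the loss against point-to-point coding. For squared error, Lastras and Berger [8] showed that successive refinement [7] loses at most half a bit. Constant-gap results for two descriptions under squared error are given in [9], [10], and for many descriptions of a Gaussian source in [11]. For Hamming distortion, [12] finds the least distortion attainable from the refinement layer alone of an optimal two-layer code.

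Empirical coordination [13] prescribes the joint type of the actions instead of a distortion. Its version with a fidelity criterion [14], [15] lets this type miss the target by a tolerance $\Delta$ in total variation. The schemes of [3], [4] were carried over to this setting in [1], which gives two inner bounds and no converse.

Our starting point is that all decoders in [1] pursue one target. A tolerance $\Delta$ asks a decoder to reproduce a portion $1-\Delta$ of that target, so the descriptions can try to share out the portions. We show that, for submodular tolerances, this can be done at a cost that does not depend on the alphabets, and we find the best constant. For two descriptions the condition reads $\Delta_1+\Delta_2\ge1+\Delta_{12}$, and the constant is one bit.

The closest earlier results are [8]–[10]. In particular, [9] bounds the sum-rate loss under the analogous condition $D_1+D_2\ge\sigma^2+D_0$. The constants in those papers come from additive Gaussian test channels, which have no counterpart for a general target. Our proofs borrow the marginal vectors of convex games [16], reservoir sampling [17], the "be the leader" telescoping argument [18], and the truncated information of [19].

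## II. Definitions

Alphabets are finite and logarithms are natural. Nature draws $X^n$ i.i.d. from $p_0>0$, and the target is $p(x,y)=p_0(x)p_x(y)$. For any PMF $q$ with $X$-marginal $p_0$, we write $q_x$ for the conditional PMF of $Y$ given $X=x$.

For nonnegative vectors, $|u|$ is the total mass, $u\wedge v$ is the pointwise minimum, and $D(u\|v)=\sum u\log(u/v)$. The total variation between PMFs is
$$\|q-p\|=1-|q\wedge p|.$$
We write $P_{x^n,y^n}$ for the joint type, $[j]=\{1,\dots,j\}$, and $R_S=\sum_{l\in S}R_l$.

**Definition 1 (Profile).** A profile $\Delta$ assigns a tolerance $\Delta_S\in[0,1]$ to each $S\subseteq[L]$, with $\Delta_\emptyset=1$ and $\Delta_T\le\Delta_S$ for $S\subseteq T$. It is *strict* if $\Delta_T<\Delta_S$ whenever $S\subsetneq T$. It is *submodular* if
$$\Delta_S+\Delta_T\ge\Delta_{S\cup T}+\Delta_{S\cap T}\quad\text{for all }S,T.$$
For an ordering $\sigma$ of $[L]$ with initial segments $S_0=\emptyset,S_1,\dots,S_L$, put $m^\sigma_j=\Delta_{S_{j-1}}-\Delta_{S_j}$.

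Monotonicity is no restriction, because a decoder may ignore descriptions.

**Definition 2 (Achievability).** A code of rates $R$ maps $X^n$ to messages $M_1,\dots,M_L$, where $M_l$ takes at most $e^{nR_l}$ values. For each nonempty $S$, a decoder maps $(M_l)_{l\in S}$ to $Y_S^n$. The vector $R\ge0$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code of rates $R_l+\epsilon$ satisfies
$$\mathbb E\|P_{X^n,Y_S^n}-p\|\le\Delta_S+\epsilon\quad\text{for all }S\ne\emptyset.$$

The achievable set $\mathcal R$ is closed and upward closed. Time sharing averages both rates and tolerances, so $\mathcal R$ is convex. For one description, the least rate is [15, Lemma 2]
$$\mathsf R(\delta)=\min\{I_q(X;Y):q_X=p_0,\ \|q-p\|\le\delta\}.$$
This function is continuous, convex and nonincreasing, and $\mathsf R(1)=0$.

**Definition 3 (Gap).** The cut-set region is
$$\mathcal C=\{R:R_S\ge\mathsf R(\Delta_S)\text{ for all }S\}\supseteq\mathcal R.$$
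The gap is the total rate that may have to be added to one of its points:
$$\Gamma(p,\Delta)=\sup_{R\in\mathcal C}\min\{|z|:z\ge0,\ R+z\in\mathcal R\}.$$

Suprema over targets range over all finite alphabets and all $p_0$.

## III. Main Results

We state four theorems here and prove them in Section IV. Auxiliary facts are collected in the Appendix.

**Theorem 1.** *If $\Delta$ is submodular, then $\Gamma(p,\Delta)\le\log L$ for every target. If also $\Delta_{[L]}=0$, then*
$$\sup_p\Gamma(p,\Delta)=\max_\sigma H(m^\sigma).$$
*In particular, the supremum equals $\log L$ for $\Delta_S=1-|S|/L$.*

For two descriptions we can say more, and we can treat every profile.

**Theorem 2.** *Let $L=2$ and $\Delta_0=\Delta_1+\Delta_2-\Delta_{12}$.*

*(a) If $\Delta_0\ge1$, then for every target all pairs satisfying*
$$R_i\ge\mathsf R(\Delta_i)\ \ (i=1,2),\qquad R_1+R_2\ge\mathsf R(\Delta_{12})+\log2$$
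*are achievable. For $(\Delta_1,\Delta_2,\Delta_{12})=(\frac12,\frac12,0)$, no constant below $\log2$ works for all targets.*

*(b) If $\Delta_0\le1$, then for every target all pairs satisfying*
$$R_i\ge\mathsf R(\Delta_i)+\log3\ \ (i=1,2),\qquad R_1+R_2\ge\mathsf R(\Delta_{12})+\mathsf R(\Delta_0)+\log6$$
*are achievable.*

*(c) If $\Delta_0\le1$ and $Y$ is a function of $X$ under $p$, then every achievable pair satisfies*
$$R_1+R_2\ge\mathsf R(\Delta_{12})+\mathsf R(\Delta_0)-\log8.$$

For the target $Y=X$, the quantity $\|q-p\|$ is the probability of error. Hence Theorem 2 and the cut-set bound give the two-description region under Hamming distortion, for every finite source and all distortion levels, within absolute constants.

**Theorem 3.** *If $\Delta$ is strict and not submodular, then $\sup_p\Gamma(p,\Delta)=\infty$, even over targets with $Y=X$.*

Strictness is needed here. If all nonempty sets have the same tolerance, repeating one message gives zero gap.

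**Theorem 4.** *Let $\Gamma^*(L,I)$ be the supremum of $\Gamma(p,\Delta)$ over submodular profiles on $[L]$ and targets with $I_p(X;Y)\le I$. There is an absolute constant $c$ such that, for all $L\ge1$ and $I\ge3$,*
$$\left|\Gamma^*(L,I)-\min\left\{\log L,\ \frac12\log\frac I{\log I}\right\}\right|\le c.$$

## IV. Proofs

### A. The coding scheme

All our codes come from the following form of the scheme of [3], [5]. Its analysis is the second-moment argument also used in [1].

**Lemma 1.** *Let $V_1,\dots,V_L$ be finite-valued and jointly distributed with $X\sim p_0$. For each nonempty $S$, let $\hat Y_S$ be a function of $V_S=(V_l)_{l\in S}$ with $\|p_{X\hat Y_S}-p\|\le\Delta_S$. Put*
$$\kappa(S)=\sum_{l\in S}H(V_l)-H(V_S|X).$$
*Then the vector defined by $R_{[j]}=\kappa([j])$, $j\in[L]$, is achievable.*

*Proof.*

- *Setup:* We have $R_l=H(V_l)-H(V_l|X,V_{[l-1]})\ge0$. Since conditioning reduces entropy, $R_S\ge\kappa(S)$ for all $S$.
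- *Codebook design:* Draw $\lfloor e^{n(R_l+\epsilon)}\rfloor$ words for book $l$, all symbols being independent with law $p_{V_l}$.
- *Encoder design:* With probability tending to one, the type of $x^n$ is within $n^{-1/3}$ of $p_0$. Extend it to a joint type $P$ that is within $O(n^{-1/3})$ of $p_{XV_{[L]}}$ and has no larger support. Send the indices of words whose joint type with $x^n$ is $P$, if there are any.
- *Decoder design:* Decoder $S$ applies the function $\hat Y_S$ symbol by symbol to its words.
- *Performance analysis:* One word from each book in $S$ has joint type $P_{XV_S}$ with $x^n$ with probability $\pi_S=e^{-n(\kappa(S)+o(1))}$, uniformly in such $x^n$. By permutation symmetry, two index tuples that agree exactly on $S$ both succeed with probability $\pi_{[L]}^2/\pi_S$. Chebyshev's inequality bounds the probability that no tuple succeeds by
$$\sum_{S\ne\emptyset}e^{-n(R_S+|S|\epsilon-\kappa(S)-o(1))}\to0.$$
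Some choice of books therefore meets all the tolerances within $\epsilon$. ∎

We next describe how the target is shared out. An *allocation* is a random tuple $(X,Y,J,G)$ with $X\sim p_0$, $J\in[L]$, $G\in\{0,1\}$ and
$$\Pr(X=x,Y=y,G=1)\le p(x,y).$$
Here $J$ names the description that carries the action, and $G=1$ means that the action counts toward the target. Define
$$W_j=\begin{cases}(J,Y),&J\le j,\\ *,&J>j,\end{cases}\qquad e_j=1-\Pr(G=1,J\le j).$$
A bar denotes the weighted average over a finite mixture of allocations.

**Lemma 2.** *For every finite mixture of allocations, some $R$ with $R_{[j]}\le\overline{I(X;W_j)}$ for all $j$ is achievable for the tolerances $1-\sum_{l\in S}(\bar e_{l-1}-\bar e_l)$.*

*Proof.* By time sharing, it suffices to treat one allocation. Take independent flags $B_l\in\{0,1\}$ and proposals $Z_l$ with
$$\Pr(B_l=1)=\Pr(J=l\mid J\le l),\qquad Z_l\sim p_{Y|J=l}.$$
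If a conditioning event is null, take $B_l=1$ or an arbitrary $Z_l$, respectively. The last flagged index and its proposal have the law of $(J,Y)$. Identify them with $(J,Y)$, draw $(X,G)$ conditionally on this pair, and put $V_l=(B_l,Z_l)$.

Decoder $S$ outputs the proposal of the last flagged index in $S$, or a fixed symbol if there is none. Its output equals $Y$ whenever $J\in S$. Hence $|p_{X\hat Y_S}\wedge p|\ge\Pr(G=1,J\in S)$, which gives the stated tolerance.

The event $\{J>j\}$, and the value of $(J,Y)$ on it, are determined by $V_{j+1},\dots,V_L$. Therefore $X-W_j-V_{[j]}$ is a Markov chain. The $V_l$ are independent, so $\kappa([j])=I(X;V_{[j]})\le I(X;W_j)$. Apply Lemma 1. ∎

### B. Proof of Theorem 1

We need portions of the target that are nested and nearly optimal at all tolerances at once. We build them greedily, and compare them with the separate optima through an exchange inequality.

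Put $\eta_\lambda(a)=a\log a+\lambda a$ for real $\lambda$. For a vector $\rho\ge0$ and a PMF $r$ on $\mathbb Y$, define
$$\Phi_\lambda(\rho,r)=\min_{0\le k\le\rho}\big\{D(k\|r)+\eta_\lambda(|\rho|-|k|)\big\},$$
$$\Psi_\lambda(\rho,r)=\min_{\substack{0\le k\le\rho,\ g\ge0\\|k|+|g|=|\rho|}}\big\{D(k+g\|r)+\lambda|g|\big\}.$$
Both are at most $\eta_\lambda(|\rho|)$, as the choice $k=0$, $g=|\rho|r$ shows. We use the elementary inequalities
$$D(u+v\|r)\ge D(u\|r)+D(v\|r),\qquad D(g\|r)\ge|g|\log|g|.\tag{1}$$
They imply $\Phi_\lambda\le\Psi_\lambda$.

**Lemma 3.** *Let $\pi$ be a PMF, $0\le\rho\le\pi$, $\lambda\le\lambda'$ and $\Theta\in\{\Phi,\Psi\}$. Then*
$$\Theta_{\lambda'}(\rho,r)-\eta_\lambda(|\rho|)\le\Theta_{\lambda'}(\pi,r)-\Phi_\lambda(\pi,r).$$

*Proof.* Let $k$, together with $g$ if $\Theta=\Psi$, attain $\Theta_{\lambda'}(\pi,r)$. Put $a=|\rho|$ and $b=1-|k|$.

Suppose $a\le b$. The left side is at most $(\lambda'-\lambda)a$. Using $k$ in $\Phi_\lambda(\pi,r)$ and applying (1), we see that the right side is at least $(\lambda'-\lambda)b$.

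Suppose $a>b$. Since $k,\rho\le\pi$, we have $|k\wedge\rho|\ge a-b$. Choose $0\le k'\le k\wedge\rho$ of mass $a-b$. Use $k'$, with the same $g$, in $\Theta_{\lambda'}(\rho,r)$. Use $k-k'$, which has mass $1-a$, in $\Phi_\lambda(\pi,r)$. By (1), the two values sum to at most $\Theta_{\lambda'}(\pi,r)+\eta_\lambda(a)$. ∎

For an allocation, put $J_j=\min(J,j+1)$ and $C_j=I(X;W_j)-H(J_j)$.

**Lemma 4.** *For real $\lambda_1\le\dots\le\lambda_L$, there is an allocation such that*
$$C_j+\lambda_je_j\le\mathsf R(\delta)+\lambda_j\delta\quad\text{for all }j\in[L],\ \delta\in[0,1],$$
*and such that $e_j=e_{j+1}$ whenever $\lambda_j=\lambda_{j+1}$.*

*Proof.* We may assume that the $\lambda_j$ are distinct. Otherwise, apply the result to the distinct values, and let $J$ take only the first index of each run of equal values.

Let $\Theta^j=\Phi_{\lambda_j}$ for $j<L$ and $\Theta^L=\Psi_{\lambda_L}$. By compactness and lower semicontinuity, some $r_j$ attains
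$$\phi_j=\min_r\sum_xp_0(x)\Theta^j(p_x,r).$$
Let $q$ attain $\mathsf R(\delta)$. Take $r=q_Y$, a joint measure $k\le q\wedge p$ of mass $1-\delta$, and $g=q-k$. Conditioning these on $x$ shows that
$$\phi_j\le\mathsf R(\delta)+\lambda_j\delta.\tag{2}$$

For each $x$, start from $\rho_1=p_x$. Let $k_j$ attain $\Theta^j(\rho_j,r_j)$, together with $g$ when $j=L$, and put $\rho_{j+1}=\rho_j-k_j$. Define
$$T_j(x)=\sum_{l<j}D(k_l\|r_l)+\Theta^j(\rho_j,r_j).$$
For $j\ge2$, Lemma 3 gives
$$T_j-T_{j-1}=\Theta^j(\rho_j,r_j)-\eta_{\lambda_{j-1}}(|\rho_j|)\le\Theta^j(p_x,r_j)-\Theta^{j-1}(p_x,r_j).$$
The average of the right side over $x$ is at most $\phi_j-\phi_{j-1}$, because $\phi_{j-1}$ is a minimum over $r$. Since $\mathbb ET_1(X)=\phi_1$, we obtain $\mathbb ET_j(X)\le\phi_j$ for every $j$.

Given $X=x$, assign probability $k_l(y)$ to $(Y,J,G)=(y,l,1)$ and probability $g(y)$ to $(y,L,0)$. This is an allocation. Apply the upper bound of Lemma 6 to $W_j$, with reference mass $\Pr(J=l)r_l(y)$ at $(l,y)$ and $\Pr(J>j)$ at $*$. It gives $C_j+\lambda_je_j\le\mathbb ET_j(X)$, and (2) finishes the proof. ∎

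**Lemma 5.** *For $1\ge\delta_1\ge\dots\ge\delta_L\ge0$, some finite mixture of allocations has $\bar e_j=\delta_j$ and $\bar C_j\le\mathsf R(\delta_j)$ for all $j$.*

*Proof.* The vectors $(C_j,e_j)_{j\in[L]}$ form a compact set. If no mixture works, strict separation gives $\mu_j\ge0$ and real $\nu_j$ such that every allocation satisfies
$$\sum_j\mu_j\big(C_j-\mathsf R(\delta_j)\big)+\sum_j\nu_j(e_j-\delta_j)>0.\tag{3}$$
By compactness we may take all $\mu_j>0$.

Let $\lambda_1\le\dots\le\lambda_L$ be the successive slopes of the greatest convex minorant of the points $(\sum_{i\le j}\mu_i,\sum_{i\le j}\nu_i)$, $0\le j\le L$. The numbers $A_j=\sum_{i\le j}(\nu_i-\mu_i\lambda_i)$ are nonnegative, and they vanish when $j=L$ or $\lambda_j<\lambda_{j+1}$. Summation by parts turns the left side of (3) into
$$\sum_j\mu_j\big[C_j-\mathsf R(\delta_j)+\lambda_j(e_j-\delta_j)\big]+\sum_{j<L}A_j\big[(e_j-e_{j+1})-(\delta_j-\delta_{j+1})\big].$$
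For the allocation of Lemma 4, every term is nonpositive. This contradicts (3). ∎

*Upper bound.* Put $\delta_0=1$ and $m_l=\delta_{l-1}-\delta_l$. By Lemmas 2 and 5, the tolerances $1-\sum_{l\in S}m_l$ are achievable at rates with
$$R_{[j]}\le\mathsf R(\delta_j)+\overline{H(J_j)}\le\mathsf R(\delta_j)+\log\min(j+1,L).\tag{4}$$
If $\delta_L=0$, then $G=1$ almost surely throughout the mixture. The average law of $J$ is then $m$, and concavity gives $\overline{H(J_j)}\le H(m)$.

Now let $\Delta$ be submodular. Fix an ordering, relabel it as $1,\dots,L$, and take $\delta_j=\Delta_{[j]}$. By Lemma 7, $\sum_{l\in S}m_l\ge1-\Delta_S$ for every $S$, so the rates in (4) are achievable for $\Delta$. As the ordering was arbitrary, Lemma 10 gives both upper bounds of the theorem.

*Lower bound.* Let $L\ge2$ and $\Delta_{[L]}=0$, and fix any ordering, with $\delta_j$ and $m$ as above. We construct a target whose actions have hidden classes of very different cost. An efficient code must serve the classes in order, and in doing so it reveals them.

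Take an integer $N\ge L^2$, and put $s=\log N$ and $\mathbb Y=[LN^L]$. Let $X$ be uniform over the colorings $\mathbb Y\to\{0,\dots,L\}$ that use each color $l\ge1$ exactly $N^{L-l}$ times. The target picks color $l$ with probability $m_l$, and then a uniform point $Y$ of that color. By symmetry, $Y$ is uniform and independent of its color. The information density on color $l$ is $sl+\log(Lm_l)$, so Lemma 11 gives
$$\mathsf R(\delta_j)\le s\sum_{l\le j}lm_l+\log(2L).\tag{5}$$

By Lemma 7, the vector with partial sums $\mathsf R(\delta_j)$ lies in $\mathcal C$. Write $\Gamma=\Gamma(p,\Delta)\le\log L$. Lemma 9 provides $Y_1,\dots,Y_L$ with
$$I(X;Y_1,\dots,Y_j)\le\mathsf R(\delta_j)+\Gamma,\qquad\|p_{XY_j}-p\|\le\delta_j.\tag{6}$$
For $l\in[L]$, let $n_{jl}$ be the expected number of distinct points of color $l$ among $Y_1,\dots,Y_j$. Put $d_{jl}=n_{jl}-m_l\mathbf 1(l\le j)$.

Give color $0$ the weight $1$ and color $l\ge1$ the weight $N^l/L$. A fixed point has mean weight at most $1+1/L$. By Maclaurin's inequality, the product of the weights of at most $L$ fixed distinct points has mean at most $(1+1/L)^L\le e$. The lower bound of Lemma 6 therefore gives
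$$I(X;Y_1,\dots,Y_j)\ge\sum_l(sl-\log L)n_{jl}-1.$$
Combining this with (5) and (6),
$$\sum_l(sl-\log L)d_{jl}\le\log(2eL^3)\le3\log(2L).\tag{7}$$
The law of the color of $Y_j$ is within $\delta_j$ of $m$. Hence $\sum_l\min(n_{jl},m_l)\ge1-\delta_j$, and so
$$\sum_{l\le j}\min(d_{jl},0)+\sum_{l>j}d_{jl}\ge0.\tag{8}$$
Subtract $s(j+\frac12)-\log L$ times (8) from (7). Since $s\ge2\log L$, the resulting term for each $l$ is at least $\frac s2|d_{jl}|$. Thus
$$\sum_l|d_{jl}|\le6\log(2L)/s.\tag{9}$$

Let $\chi$ be the color of $Y_L$, and let $F$ be the first $j$ with $Y_j=Y_L$. Then
$$\Pr(F\le j<\chi)\le\sum_{l>j}d_{jl},\qquad\Pr(\chi\le j<F)\le\sum_{l\le j}(d_{Ll}-d_{jl}).$$
Summing over $j$ and using (9),
$$\mathbb E|\chi-F|\le12L\log(2L)/s.\tag{10}$$
Since $(X,Y_L)\sim p$, we have $I(X;Y_L)=\mathsf R(0)$ and $H(\chi|Y_L)=H(m)$. By (6),
$$\Gamma\ge I(X;Y_1,\dots,Y_{L-1}|Y_L)\ge I(\chi;F|Y_L)\ge H(m)-H(\chi-F).\tag{11}$$
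The variable $\chi-F$ has a fixed finite range, so (10) shows that its entropy vanishes as $N\to\infty$. This proves Theorem 1. ∎

### C. Proof of Theorem 2

For (a) and (b), it suffices to find an achievable pair whose first rate and sum rate do not exceed the stated bounds. By symmetry there is then such a pair for the second rate, and every point of the stated region dominates a point of the segment joining the two.

*Part (a).* If $\mathsf R(\Delta_1)=0$, serve decoder 1 at rate zero and let $M_2$ be a point-to-point code for $\Delta_{12}$. If $\Delta_1=0$, then $\Delta_2=1$ and $M_1$ alone suffices. We exclude these two cases.

- *Setup:* The function $\mathsf R$ has a subgradient $-\lambda_1<0$ at $\Delta_1$. Let $q$ attain $\mathsf R(\Delta_1)$. Then $q$ minimizes $I_q(X;Y)+\lambda_1\|q-p\|$, and $\|q-p\|=\Delta_1$. We have
$$\lambda\|q-p\|=\max_{0\le\theta\le\lambda}\langle\theta,p-q\rangle\qquad(\lambda\ge0),$$
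so the minimax theorem gives a saddle point $(q,\theta_1)$. Here $\theta_1=0$ where $q>p$, and $\theta_1=\lambda_1$ where $q<p$. By Lemma 8,
$$q_x=w_xq_Y,\qquad w_x=a_xe^{\theta_1(x,\cdot)},\qquad\sum_xp_0(x)w_x(y)\le1\ \text{ for all }y.\tag{12}$$
Let $q'$ attain $\mathsf R(\Delta_{12})$, and put $r'=q'_Y$.

- *Code design:* Let $(X,Z_1)\sim q$. Draw $(Z_2,B)\in\operatorname{supp}(r')\times\{1,2\}$ from a kernel $P$ given $(X,Z_1)$. Use Lemma 1 with $V_1=Z_1$ and $V_2=(Z_2,B)$. The three decoders output $Z_1$, $Z_2$ and $Z_B$.

- *Performance analysis:* We have $\kappa(\{1\})=\mathsf R(\Delta_1)$ and $\kappa(\{1,2\})\le T(P)+\log2$, where
$$T(P)=\mathsf R(\Delta_1)+\mathbb E\log\frac{P(Z_2,B|X,Z_1)}{r'(Z_2)}.$$
Let $q^P$ be the law of $(X,Z_B)$. Since $q^P\le q+p_{XZ_2}$, the condition $\|q^P-p\|\le\Delta_{12}$ implies
$$\|p_{XZ_2}-p\|\le1-\Delta_1+\Delta_{12}\le\Delta_2.$$

It remains to find $P$ with $\|q^P-p\|\le\Delta_{12}$ and $T(P)\le\mathsf R(\Delta_{12})$. The kernels form a compact convex set, $T$ is continuous and convex, and $q^P$ is affine in $P$. By the minimax theorem, it suffices to show that, whenever $0\le\theta\le\lambda$,
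$$\min_P\big\{T(P)+\langle\theta,p-q^P\rangle\big\}\le\mathsf R(\Delta_{12})+\lambda\Delta_{12}.\tag{13}$$

If $\lambda\le\lambda_1$, take $B=1$ and an independent $Z_2\sim r'$. The value is at most $\mathsf R(\Delta_1)+\lambda\Delta_1$, and the subgradient inequality gives (13).

Let $\lambda>\lambda_1$. Fix $x$, drop it from $a_x$, $w_x$ and $\theta(x,\cdot)$, and put $b=a/\langle e^\theta,r'\rangle$ and $v=be^\theta$. Given $(x,z_1)$, the minimizing kernel is proportional to $r'(z_2)e^{\theta(z_B)}$. The minimum in (13) is therefore $\sum_xp_0(x)t_x$, where
$$\begin{aligned}t_x&=\langle p_x,\log v\rangle+\Big\langle q_x,\log\frac w{v+a}\Big\rangle\\&\le\Big\langle p_x\wedge q_x,\log\frac{wv}{v+a}\Big\rangle+\big\langle(p_x-q_x)^+,\log v\big\rangle.\end{aligned}$$
The inequality holds because $w=a$ where $q_x>p_x$. We claim that some $w'>0$ satisfies
$$t_x\le\langle p_x,\log w'\rangle,\qquad\max w'\le e^\lambda\min w',\qquad\langle w',r'\rangle\le\langle w,r'\rangle.\tag{14}$$

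If $be^\lambda<ae^{\lambda_1}$, take $w'=w$. This works because $v\le be^\lambda<w$ wherever $p_x>q_x$.

Otherwise take $w'=\max\{v,\,wv/(v+a)\}$, which lies between $b$ and $be^\lambda$. Since $w\ge a$, we have $w'\le(w-a)+v$. Together with $\langle v,r'\rangle=a$, this proves (14).

By (14) and Jensen's inequality,
$$t_x\le\langle q'_x,\log w'\rangle+\lambda\|q'_x-p_x\|\le D(q'_x\|r')+\log\langle w_x,r'\rangle+\lambda\|q'_x-p_x\|.$$
By (12) and concavity, the logarithmic term has nonpositive average over $x$. This proves (13).

A constant $\gamma<\log2$ at $(\frac12,\frac12,0)$ would give $\Gamma\le\gamma$ for all targets, contrary to Theorem 1.

*Part (b).* Apply (4) to three auxiliary messages, with $(\delta_1,\delta_2,\delta_3)=(\Delta_0,\Delta_1,\Delta_{12})$. Let $M_1$ consist of the first and second, and $M_2$ of the first and third. The first message is thus a common layer, as in [4].

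Decoders 1 and 12 meet their tolerances. Decoder 2 attains $1-(1-\Delta_0)-(\Delta_1-\Delta_{12})=\Delta_2$. By (4),
$$R_1\le\mathsf R(\Delta_1)+\log3,\qquad R_1+R_2\le\big[\mathsf R(\Delta_{12})+\log3\big]+\big[\mathsf R(\Delta_0)+\log2\big].$$

*Part (c).* Let $Y=f(X)$ under $p$, and put $Z_t=f(X_t)$. Now $\mathsf R$ is the rate-distortion function for the distortion $\mathbf 1(y\ne f(x))$. Hence any function of $X^n$ from which one can guess $Z_t$ correctly at $n\alpha$ times on average has entropy at least $n\mathsf R(1-\alpha)$.

Fix a code as in Definition 2. Let $A_S$ be the set of times at which decoder $S$ outputs $Z_t$. Then $\mathbb E|A_S|\ge n(1-\Delta_S-\epsilon)$. Put $A=A_1\cap A_2$, $n\beta=\mathbb E|A|$ and $n\gamma=\mathbb E|A_1\cup A_2\cup A_{12}|$. We have
$$\gamma\ge1-\Delta_{12}-\epsilon,\qquad\beta+\gamma\ge(1-\Delta_0)+(1-\Delta_{12})-2\epsilon.\tag{15}$$
Given $A$, either message determines $Z_A$. Therefore
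$$H(M_1)+H(M_2)\ge H(Z_A|A)+H(M_1,M_2|A).$$
The first term is at least $n\mathsf R(1-\beta)-n\log2$.

For the second term, let $K_t=0$ if $t\in A$. Otherwise let $K_t\in\{1,2,12\}$ name a decoder that is correct at time $t$, or be $12$ if none is. Then
$$H(M_1,M_2|A)\ge H(M_1,M_2|K^n)\ge n\mathsf R(1-\gamma)-n\log4.$$
Let $\epsilon\to0$ along a sequence on which $(\beta,\gamma)$ converges. The function $\alpha\mapsto\mathsf R(1-\alpha)$ is convex and nondecreasing, and $\Delta_0\ge\Delta_{12}$. In the limit, (15) therefore gives $\mathsf R(1-\beta)+\mathsf R(1-\gamma)\ge\mathsf R(\Delta_0)+\mathsf R(\Delta_{12})$. ∎

### D. Proof of Theorem 3

Choose $S,T$ such that $\Delta_0:=\Delta_S+\Delta_T-\Delta_{S\cup T}<\Delta_{S\cap T}$. Let $0=\alpha_0<\dots<\alpha_K=1$ list the number $1$ and the values $1-\Delta_{S'}$, $S'\subseteq[L]$.

Let $\ell$ be piecewise linear with $\ell(0)=0$ and slope $s_k$ on $[\alpha_{k-1},\alpha_k]$. Choose the slopes to be positive integers that increase so fast that $\ell(\alpha_k)\ge2\ell(\alpha_{k-1})$. By strictness, the union of two incomparable sets has a smaller tolerance than either set. Hence $f(S')=\ell(1-\Delta_{S'})$ is supermodular.

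For each $k$, let the source spread mass $\alpha_k-\alpha_{k-1}$ uniformly over its own $N^{s_k}$ symbols, and let $Y=X$. By Lemma 11, as $N\to\infty$,
$$\mathsf R(1-\alpha)=\ell(\alpha)\log N+O(1).$$
Take an ordering in which $S\cap T$ and $S\cup T$ are initial segments, and let $v$ be the vector of increments of $f$ along it. By Lemma 7, $\mathcal C$ contains a vector $v\log N+O(1)$. If the gap were bounded, some $R=v\log N+O(1)$ would be achievable.

Regard $(M_l)_{l\in S}$ and $(M_l)_{l\in T}$ as two descriptions. Theorem 2(c), divided by $\log N$, gives in the limit
$$v_S+v_T\ge f(S\cup T)+\ell(1-\Delta_0)>f(S\cup T)+f(S\cap T).$$
The last expression equals $v_{S\cup T}+v_{S\cap T}=v_S+v_T$, a contradiction. ∎

### E. Proof of Theorem 4

*Upper bound.* Let $t\ge2$ be the least integer with $t^2\log t\ge I+\log2$, so that $\log t=\frac12\log(I/\log I)+O(1)$. In view of Theorem 1, it suffices to show that $\Gamma\le\log(64t)$. We do so by grouping actions of similar cost.

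Take $Q$ and $\Lambda$ from Definition 4. By Lemma 11, $\Lambda(1)\le t^2\log t$. For $i=0,1,\dots$, we have $0\le Q\le2^{i+1}\Lambda(1)$ on the interval $(1-2^{-i},1-2^{-i-1}]$. Cut this interval into $2^it$ equal parts, and cut it again wherever $Q$ crosses a multiple of $2\Lambda(1)/t$. This makes at most $2^{i+1}t$ cells. Give each the weight $\omega=4^{-i-1}/t$. Stop at the first $i$ for which $Q$ is constant on $(1-2^{-i},1]$, and make that whole interval one cell of weight $4^{-i-1}/t$.

The weights sum to at most $1$. If $\omega(u)$ is the weight of the cell containing $u$, then
$$\int_0^\alpha\log\frac1{\omega(u)}\,du\le\alpha\log t+\sum_{i\ge0}2^{-i-1}(i+1)\log4=\alpha\log t+\log16.\tag{16}$$
On a cell, the chord of the convex function $\Lambda$ exceeds $\Lambda$ by at most a quarter of the cell's length times the variation of $Q$ inside it. At a point $\alpha$ of the $i$th interval, this excess is at most
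$$4^{-i-1}\Lambda(1)/t^2\le(1-\alpha)\log t.\tag{17}$$
On the last cell the excess is zero.

Fix an ordering, relabel it as $1,\dots,L$, and put $\alpha_j=1-\Delta_{[j]}$. Draw one $\tau$ uniformly from $(0,1)$. Round each $\alpha_j$ up to the right end of its cell if its relative position in the cell exceeds $\tau$, and down to the left end otherwise. The rounded values $\hat\alpha_j$ are nondecreasing in $j$ and have means $\alpha_j$.

Each value of $\tau$ defines an allocation as follows. Couple $(X,Y)\sim p$ with a uniform $U$ so that $\imath^+(X,Y)=Q(U)$. If $U\le\hat\alpha_L$, set $G=1$ and $J=\min\{j:U\le\hat\alpha_j\}$. Otherwise set $G=0$ and $J=L$, and replace $Y$ by a fixed symbol. Only finitely many allocations arise, and $\bar e_j=\Delta_{[j]}$.

The variable $W_j$ is a function of the variable that equals $(\text{cell of }U,Y)$ when $U\le\hat\alpha_j$, and $*$ otherwise. Apply Lemma 6 to the latter, with reference mass $\frac12\omega\,p_Y(y)$ at $(\text{cell},y)$ and $\frac12$ at $*$. By (16),
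$$I(X;W_j)\le\Lambda(\hat\alpha_j)+\hat\alpha_j\log t+\log32.$$
Averaging over $\tau$, and using (17) and Lemma 11,
$$\overline{I(X;W_j)}\le\Lambda(\alpha_j)+\log(32t)\le\mathsf R(\Delta_{[j]})+\log(64t).$$
Lemmas 2, 7 and 10 now give $\Gamma\le\log(64t)$.

*Lower bound.* Let $K\le L$ be the largest integer with $\frac12K(K+1)\log(2K)\le I$. Then $\log K$ is within an absolute constant of the minimum in the theorem. If $K=1$, there is nothing to prove.

Otherwise use the coloring target for $K$ descriptions, with uniform $m$ and $N=(2K)^K$. Its mutual information is $\frac12K(K+1)\log(2K)$, and (10) gives $\mathbb E|\chi-F|\le12$. Comparison with the PMF $\frac13 2^{-|z|}$ on the integers gives $H(\chi-F)\le\log3+12\log2<10$. By (11), the gap is at least $\log K-10$.

The submodular profile $\Delta_S=1-|S\cap[K]|/K$ on $[L]$ has at least the same gap. Indeed, cut-set vectors can be padded with zeros, and achievable vectors can be restricted to $[K]$. ∎

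## V. Appendix

**Lemma 6 (Variational bounds).** *Let $X\sim p_0$. For any $r\ge0$ with $|r|\le1$ and any function $\varphi>0$,*
$$\mathbb E\log\varphi(X,W)-\log\max_w\sum_xp_0(x)\varphi(x,w)\le I(X;W)\le\mathbb E\log\frac{p_{W|X}(W|X)}{r(W)}.$$

Both bounds follow from the nonnegativity of relative entropy.

**Lemma 7.** *Let $f$ be supermodular on the subsets of $[L]$, with $f(\emptyset)=0$. Along any ordering, its vector of increments $v$ satisfies $v_S\ge f(S)$ for all $S$. If $f$ is also nondecreasing and $\varphi$ is convex and nondecreasing, then $\varphi\circ f$ is supermodular.*

The first statement is from [16]. The second holds because $(f(S\cup T),f(S\cap T))$ weakly majorizes $(f(S),f(T))$. For submodular $\Delta$, the lemma thus applies both to $1-\Delta_S$ and to $\mathsf R(\Delta_S)$.

**Lemma 8 ([20, Sec. 10.7]).** *If $q$ minimizes $I_q(X;Y)-\langle\theta,q\rangle$ subject to $q_X=p_0$, then there are $a_x>0$ such that $q_x(y)=a_xe^{\theta(x,y)}q_Y(y)$ and $\sum_xp_0(x)a_xe^{\theta(x,y)}\le1$ for every $y$.*

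**Lemma 9.** *If $R$ is achievable, there are $Y_1,\dots,Y_L$, jointly distributed with $X\sim p_0$, such that $I(X;Y_1,\dots,Y_j)\le R_{[j]}$ and $\|p_{XY_j}-p\|\le\Delta_{[j]}$ for all $j$.*

*Proof.* Sample the source and the outputs of the decoders $[1],\dots,[L]$ at a uniform time. Since the source is memoryless, the chain rule gives $I(X;Y_1,\dots,Y_j)\le R_{[j]}+j\epsilon$. The law of $(X,Y_j)$ is the expected joint type, so convexity gives $\|p_{XY_j}-p\|\le\Delta_{[j]}+\epsilon$. Take a limit point as $\epsilon\to0$. ∎

**Lemma 10.** *Let $\gamma\ge0$. Suppose that, for every ordering, some achievable $R'$ has $R'_{S_j}\le\mathsf R(\Delta_{S_j})+\gamma$ on all initial segments $S_j$. Then $\Gamma(p,\Delta)\le\gamma$.*

*Proof.* Otherwise there is $R\in\mathcal C$ for which the compact convex set $\{R+z:z\ge0,\ |z|\le\gamma\}$ misses $\mathcal R$. Separation gives $\mu\ge0$ with $\langle\mu,R\rangle+\gamma\max_l\mu_l<\langle\mu,R'\rangle$ for all $R'\in\mathcal R$. Relabel so that $\mu_1\ge\dots\ge\mu_L$, and put $\mu_{L+1}=0$. The vector $R'$ for this ordering satisfies
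$$\langle\mu,R'\rangle=\sum_j(\mu_j-\mu_{j+1})R'_{[j]}\le\langle\mu,R\rangle+\gamma\mu_1,$$
a contradiction. ∎

**Definition 4 (Truncated information).** Let $\imath^+(x,y)=\max\{0,\log(p_x(y)/p_Y(y))\}$ on the support of $p$, and $\imath^+=0$ elsewhere. Let $Q$ be the quantile function of $\imath^+$ under $p$, and put
$$\Lambda(\alpha)=\int_0^\alpha Q(u)\,du=\min\{\langle k,\imath^+\rangle:0\le k\le p,\ |k|=\alpha\}.$$

For $Y=X$, this is the mean truncated information of [19].

**Lemma 11.** *For all $\alpha\in[0,1]$, we have $|\mathsf R(1-\alpha)-\Lambda(\alpha)|\le\log2$.*

*Proof.* Let $q$ attain $\mathsf R(1-\alpha)$. Since $\sum_xp_0(x)e^{\imath^+(x,y)}\le2$, Lemma 6 gives
$$I_q(X;Y)\ge\langle q\wedge p,\imath^+\rangle-\log2\ge\Lambda(\alpha)-\log2.$$
Conversely, let $k$ attain $\Lambda(\alpha)$. Put $k_x=k(x,\cdot)/p_0(x)$ and $q_x=k_x+(1-|k_x|)p_Y$. Then $\|q-p\|\le1-\alpha$, and the log-sum inequality gives
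$$D(q_x\|p_Y)\le D(k_x\|p_Y)+\log2\le\langle k_x,\imath^+(x,\cdot)\rangle+\log2.$$
Averaging over $x$ finishes the proof. ∎
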